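# Which M-estimators of location for interval-valued data are maximum likelihood estimators?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Euclidean space, an M-estimator of location whose loss grows fast enough is the maximum likelihood estimator of a location family. Compact intervals only form a cone, and there this argument fails. We determine which of the interval-valued M-estimators of Sinova (2016) are maximum likelihood estimators in some identifiable model having positive continuous densities with respect to a measure of full support. No invariance or differentiability of the model is assumed. The loss $\rho$ is continuous, non-decreasing and piecewise smooth, it vanishes only at $0$, and $r\rho'(r)$ has a limit in $[0,\infty]$ as $r\to\infty$.

For the $d_\theta$ distances, only the Aumann mean is a maximum likelihood estimator. For the 1-norm distance, no M-estimator is one. For the Hausdorff distance, the M-estimator is one exactly when the limit above is positive, and explicit models are built from the ladder heights of a random walk. Up to the weights given to mid-points and spreads, the Hausdorff distance is the only norm distance for which all losses with a positive limit have this property.

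*Keywords:* interval-valued data, M-estimator, maximum likelihood, Hausdorff distance, ladder height

## 1. Introduction and motivation

Sinova [1] summarizes a sample of compact intervals $x_1,\dots,x_n$ by an interval $K$ that minimizes $\sum_i\rho(d(x_i,K))$, where $\rho$ is a loss function and $d$ is one of three distances. Two difficulties recur in that paper: intervals form a cone rather than a linear space, and there are few usable parametric models for them.

M-estimators were introduced as estimators of maximum likelihood type [2]. In $\mathbb R^2$, the minimizer of $\sum_i\rho(\|x_i-K\|)$ maximizes the likelihood for densities proportional to $e^{-\lambda\rho(\|x-K\|)}$, provided these are integrable, because the normalizing constant does not depend on $K$. The same reasoning applies on homogeneous spaces [3], but not on the cone of intervals. This work asks whether *any* model for random intervals has a given M-estimator as its maximum likelihood estimator.

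**Example 1.1.** For the daily pH ranges analyzed in [1, Table 2], six M-estimates of location have spreads between $0.050$ and $0.127$. With real-valued data, one could read each estimator as a choice of error law. For intervals, the obvious attempt is to restrict the planar density to the half-plane of admissible mid-points $m$ and spreads $s$. For the Hausdorff median and an interval with mid-point $k$ and spread $t$, this gives the total mass
$$\int_0^\infty\!\!\int_{\mathbb R}e^{-|m-k|-|s-t|}\,dm\,ds=4-2e^{-t}.$$
It depends on $t$, so normalizing changes the estimator. Here the missing mass $2e^{-t}$ is recovered by adding Lebesgue measure on the line $s=0$ to the reference measure. We will show that a repair of this kind works for a large class of losses under the Hausdorff distance, and that four of the six estimators admit no model in the sense of Section 2.

Gauss's characterization of the normal law and its modern extensions [4, 5] concern families generated by a group. Keynes [6] dispensed with the location structure for the classical averages on the real line. Work on parametric models for random intervals [7, 8, 9] first fixes a distribution and then estimates its parameters. To our knowledge, the inverse problem for intervals has not been studied.

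Section 2 fixes the classes of distances, losses and models. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains concluding remarks, and the proofs are in the Appendix.

## 2. Preliminary tools and supporting results

The space $\mathcal K=\mathcal K_c(\mathbb R)$ of nonempty compact intervals is identified with $\mathbb R\times[0,\infty)$ through mid-points and spreads. We write $x=(m,s)$ for an observation and $K=(k,t)$ for a location, and $x-K$ always denotes a difference of vectors. The degenerate intervals form the line $\mathcal K^0=\{s=0\}$, and $\mathcal K^+=\mathcal K\setminus\mathcal K^0$.

### 2.1. Distances, losses and M-estimators

**Definition 2.1.** A *norm distance* is a metric $d(x,K)=\|x-K\|$, where $\|\cdot\|$ is a norm on $\mathbb R^2$ with $\|(m,s)\|=\|(|m|,|s|)\|$.

Such a norm is non-decreasing in $|m|$ and in $|s|$. The Hausdorff distance $d_H$, the 1-norm distance $\delta_1$ and the distance $d_\theta$ ($\theta>0$) used in [1] correspond, respectively, to
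$$|m|+|s|,\qquad \max\{|m|,|s|\},\qquad \sqrt{m^2+\theta s^2}.$$

**Definition 2.2.** A *loss* is a continuous non-decreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$, is continuously differentiable outside a finite set, and for which
$$\ell(\rho)=\lim_{r\to\infty}r\rho'(r)\in[0,\infty]$$
exists. The *$(d,\rho)$ M-estimates* of a sample are the minimizers of $\sum_i\rho(d(x_i,K))$ over $K\in\mathcal K$.

Powers and Huber's loss have $\ell=\infty$, the loss $\log(1+r^2)$ has $\ell=2$, and Hampel's loss has $\ell=0$. The pair $(d_\theta,cr^2)$ gives the Aumann mean, and $(d,cr)$ gives the $d$-median.

**Remark 2.1.** By a *rectangle* we mean a compact rectangle in $\mathcal K$ with sides parallel to the axes. If a rectangle contains the sample, the coordinatewise projection of $K$ onto it is at least as close as $K$ to every observation. Hence M-estimates exist, and a sample from $\mathcal K^+$ has an M-estimate in $\mathcal K^+$.

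### 2.2. Models for compact random intervals

**Definition 2.3.** A *model* is a family of pairwise distinct probability measures
$$P_K(dx)=f(x,K)\,\mu(dx),\qquad K\in\mathcal K^+,$$
on a sample space $\mathcal X\in\{\mathcal K,\mathcal K^+\}$. Here $f$ is positive and continuous on $\mathcal X\times\mathcal K^+$, and $\mu$ is a $\sigma$-finite Borel measure of full support. The model is *shift equivariant* if $P_{K+(a,0)}$ is the image of $P_K$ under $x\mapsto x+(a,0)$ for all $K$ and all $a\in\mathbb R$.

**Definition 2.4.** The $(d,\rho)$ M-estimator is *of maximum likelihood (ML) for a model* if, for every $n$ and $\mu^n$-almost every sample in $(\mathcal K^+)^n$, at least one M-estimate lies in $\mathcal K^+$ and maximizes $\prod_i f(x_i,K)$ over $\mathcal K^+$. It is *ML* if it is ML for some model.

Since only one M-estimate has to maximize the likelihood, the negative results below hold under every convention for breaking ties.

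**Remark 2.2.** Rescaling the two coordinates by positive factors maps models to models and norm distances to norm distances. We therefore assume from now on that $\|(1,0)\|=\|(0,1)\|=1$. The half-width of the unit ball at height $s$ is
$$w(s)=\max\{m\ge0:\|(m,s)\|\le1\}\quad(0\le s\le1),\qquad w(s)=0\quad(s>1).$$
It is concave on $[0,1]$, and $(1-s)_+\le w(s)\le1$. On $[0,1]$ it equals $1-s$ for $d_H$, $1$ for $\delta_1$, and $\sqrt{1-s^2}$ for $d_\theta$.

### 2.3. Ladder heights

Consider a random walk started at $0$ whose step law $\Lambda$ is symmetric and has no atoms. Its first positive value is almost surely defined. The law $F$ of this value is the *ladder height law*, and it has no atoms. Let $\check F$ be its reflection, and let $U=\sum_{j\ge0}F^{*j}$ be its *renewal measure*, which has a unit atom at $0$. Put $\bar F(y)=F((y,\infty))$ for $y\ge0$ and $\bar F(y)=0$ for $y<0$.

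The Wiener–Hopf factorization and the renewal identity [10, Chapters XI and XII] state that
$$\Lambda=F+\check F-F*\check F,\qquad \int\bar F(y-s)\,U(ds)=1\quad(y\ge0).\tag{1}$$

We also use the following case of the Lau–Rao theorem [11]. If $F$ is an atomless probability law on $(0,\infty)$, and $g\ge0$ is locally integrable on $[0,\infty)$ with $g(t)=\int g(t+a)F(da)$ for almost every $t\ge0$, then $g$ is almost everywhere constant.

## 3. M-estimators of location as maximum likelihood estimators

Throughout, the words *loss*, *model* and *ML* have the meanings given in Definitions 2.2–2.4.

**Theorem 3.1.** *Let $\rho$ be a loss.*

- *(a) The $(d_\theta,\rho)$ M-estimator is ML if and only if $\rho(r)=cr^2$ for some $c>0$.*
- *(b) The $(\delta_1,\rho)$ M-estimator is not ML.*
- *(c) The $(d_H,\rho)$ M-estimator is ML if and only if $\ell(\rho)>0$.*

**Corollary 3.2.** *For $d\in\{d_\theta,\delta_1,d_H\}$, the Aumann mean and the $d_H$-median are the only M-estimators that are ML for a model in which degenerate intervals have probability zero.*

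### 3.1. Models based on the Hausdorff distance

Given an unbounded loss $\rho$ and $\lambda>0$, let $\Lambda_\lambda$ be the symmetric law with
$$\Lambda_\lambda(\{z:|z|>r\})=e^{-\lambda\rho(r)},\qquad r\ge0.$$
Let $U_\lambda$ be the associated renewal measure of ladder heights, and let
$$\sigma_\lambda^2=2\int_0^\infty re^{-\lambda\rho(r)}\,dr$$
be the second moment of $\Lambda_\lambda$.

**Theorem 3.3.** *Let $\rho$ be a loss.*

*(a) If $\sigma_\lambda<\infty$, then*
$$P_K(dm,ds)=\frac{1}{2\sqrt2\,\sigma_\lambda}\,e^{-\lambda\rho(d_H((m,s),K))}\,dm\,U_\lambda(ds)\tag{2}$$
*is a probability measure for every $K\in\mathcal K$. For $K\in\mathcal K^+$ these measures form a shift equivariant model. For every sample, the maximizers of the likelihood over $\mathcal K$ are exactly the $(d_H,\rho)$ M-estimates.*

*(b) If $\rho$ is not linear, every shift equivariant model for which the $(d_H,\rho)$ M-estimator is ML has the form (2), for some $\lambda$ with $\sigma_\lambda<\infty$.*

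**Remark 3.1.** Part (a) provides a measure with constant potential on a half-plane. For the kernel $e^{-d}$, such measures are the weight measures of magnitude theory, and their boundary atoms on a segment are known [12]. Gatheral, Schied and Slynko [13] obtained positive measures of constant potential for convex decreasing kernels on a segment. The use of ladder variables to solve convolution equations on a half-line goes back to Spitzer [14].

The existence of such models characterizes the Hausdorff distance.

**Theorem 3.4.** *For a norm distance $d$, the following are equivalent:*

- *(i) the $(d,\rho)$ M-estimator is ML for every loss with $\ell(\rho)>0$;*
- *(ii) $d(K,K')=a\,|\operatorname{mid}K-\operatorname{mid}K'|+b\,|\operatorname{spr}K-\operatorname{spr}K'|$ for some $a,b>0$.*

### 3.2. Obstructions to the existence of a model

The negative results start from the fact that, apart from a few exceptions, the estimator determines the likelihood.

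**Proposition 3.5.** *Let $d$ be a norm distance and $\rho$ a loss. If the $(d,\rho)$ M-estimator is ML for a model, then at least one of the following holds:*

- *(i) $\rho(r)=cr^p$, and $\|au+bv\|=(|a|^p+|b|^p)^{1/p}$ for some basis $u,v$ of $\mathbb R^2$ and all real $a,b$;*
- *(ii) $P_K(dx)=e^{-\lambda\rho(d(x,K))}\nu(dx)$ for all $K\in\mathcal K^+$, where $\lambda>0$ and the measure $\nu$, of full support, do not depend on $K$.*

**Remark 3.2.** The proof follows Osband's principle [15, 16], which compares the gradients of two criteria with the same minimizers and then uses the symmetry of second derivatives. Here this is done with Schwartz distributions, so that continuity of $f$ suffices. Having two coordinates matters: on the real line, the criteria that produce Huber's estimator form an infinite-dimensional family [17].

In case (ii), the requirement that every $P_K$ has mass one is restrictive.

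**Proposition 3.6.** *Let $d$ be a norm distance, $\rho$ a loss and $\lambda>0$. Suppose that a Borel measure $\nu$ of full support on $\mathcal K$ satisfies*
$$\int e^{-\lambda\rho(d(x,K))}\,\nu(dx)=1\qquad\text{for all }K\in\mathcal K^+.\tag{3}$$
*Then $w'(0+)<0$, $\nu(\mathcal K^0)>0$ and $\ell(\rho)>0$.*

The first conclusion says that the unit ball has a corner on the mid-point axis. This holds for $d_H$ and fails for $d_\theta$ and $\delta_1$. One estimator covered by Proposition 3.5(i) needs a separate argument.

**Proposition 3.7.** *The $\delta_1$-median is not ML.*

## 4. Illustrative examples

### 4.1. The usual losses

Table 1 applies Theorem 3.1 to common losses. Among the six estimators of Example 1.1, the Aumann mean and the $d_H$-median are ML. The $\delta_1$-median, the $d_{1/3}$-median, and the Huber and Hampel estimators based on $d_{1/3}$ are not.

Table 1: Whether the M-estimator is ML

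| Loss | $d_\theta$ | $\delta_1$ | $d_H$ |
|---|---|---|---|
| $r^2$ | yes | no | yes |
| $r$ | no | no | yes |
| Huber | no | no | yes |
| $\log(1+r^2)$ | no | no | yes |
| Hampel | no | no | no |

The Aumann mean and the $d_H$-median maximize the likelihood for the following Lebesgue densities on $\mathcal K^+$, respectively:
$$\frac{1}{\sqrt{2\pi}\,t}\,e^{-(m-k)^2/2-s/t},\qquad \frac1{4s}\,e^{-|m-k|-|\log s-\log t|}.\tag{4}$$

### 4.2. The probability of a degenerate interval

In the model (2),
$$P_K(\mathcal K^0)=\frac1{\sqrt2\,\sigma_\lambda}\int_t^\infty e^{-\lambda\rho(r)}\,dr.$$
For $\lambda\rho(r)=r$, the ladder heights are standard exponential, so $U_\lambda$ is Lebesgue measure plus a unit atom at $0$. This is the repair found in Example 1.1, and $P_K(\mathcal K^0)=e^{-t}/2$.

For $\lambda\rho(r)=r^2/2$, the estimator is the Fréchet mean for the Hausdorff distance. In this case $\sigma_\lambda^2=2$ and $P_K(\mathcal K^0)=\frac12\int_t^\infty e^{-r^2/2}dr$.

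## 5. Concluding remarks

The three distances of [1] are strongly equivalent, yet they behave differently with respect to likelihood. The Hilbertian distance $d_\theta$ is convenient for computation, but it gives no ML estimator other than the Aumann mean. The Hausdorff distance gives a parametric family of random intervals for every loss with $\ell(\rho)>0$, including Huber's loss.

Two restrictions should be kept in mind. First, models whose support depends on the parameter, or is not full, are not covered. Second, we have assumed that $\ell(\rho)$ exists. This is needed only for the last conclusion of Proposition 3.6, and hence for the necessity in Theorem 3.1(c). Without it, Theorem 3.3 still shows that a shift equivariant model for $(d_H,\rho)$ exists exactly when some $\sigma_\lambda$ is finite. We do not know whether other models can exist for such irregular losses when every $\sigma_\lambda$ is infinite.

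## Appendix A: Proofs

We write $\Phi(z)=\rho(\|z\|)$ and, once $\lambda$ is fixed, $E(r)=e^{-\lambda\rho(r)}$. The proofs of Propositions 3.5–3.7 come last and do not use the theorems.

### Proof of Theorem 3.1 and Corollary 3.2

In Proposition 3.5(i), the unit ball is an ellipse only if $p=2$ and a parallelogram only if $p=1$. For the three distances, that case therefore covers only the Aumann mean, the $d_H$-median and the $\delta_1$-median. The first two are ML for the models (4). The third is not ML, by Proposition 3.7.

For every other pair, a model yields (3). Proposition 3.6 then excludes $d_\theta$ and $\delta_1$. For $d_H$ it gives $\ell(\rho)>0$ and $P_K(\mathcal K^0)>0$.

Conversely, if $\ell(\rho)>0$, then $\rho(r)\ge c\log r$ for some $c>0$ and all large $r$. Hence $\sigma_\lambda<\infty$ for $\lambda>2/c$, and the $(d_H,\rho)$ M-estimator is ML by Theorem 3.3(a) and Remark 2.1. ∎

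### Proof of Theorem 3.3

We omit the subscript $\lambda$. Put $\kappa(s)=\int_{|s|}^\infty E(r)\,dr$, so that
$$\int_{\mathbb R}E(|m-k|+|s-t|)\,dm=2\kappa(t-s).$$
Suppose that $\rho$ is unbounded. For $r>0$, the first identity in (1) gives
$$\tfrac12E(r)=\Lambda((r,\infty))=\int[\bar F(r)-\bar F(r+y)]\,F(dy).$$
For $s\ge0$ we have $\int_s^\infty[\bar F(r)-\bar F(r+y)]\,dr=\int_0^y\bar F(s+a)\,da$. Tonelli's theorem therefore yields
$$\kappa(s)=2\int_0^\infty\bar F(a)\bar F(a+s)\,da.\tag{5}$$
Both sides are even in $s$, so (5) holds for all real $s$. Integrating it over $\mathbb R$ gives
$$\sigma^2=2\Big(\int_0^\infty\bar F(a)\,da\Big)^2.\tag{6}$$
These identities hold in $[0,\infty]$.

(a) By (5), (1) and (6), for every $t\ge0$,
$$\int2\kappa(t-s)\,U(ds)=4\int_0^\infty\bar F(a)\int\bar F(a+t-s)\,U(ds)\,da=4\int_0^\infty\bar F(a)\,da=2\sqrt2\,\sigma.$$
Thus (2) has mass one.

The measure $F$ dominates the restriction of $\Lambda$ to $(0,\infty)$, so its support contains arbitrarily small positive numbers. Hence $U$ has full support in $[0,\infty)$. The continuous density in (2) is maximal only at $x=K$, so the $P_K$ are distinct. Shift equivariance and the statement about the likelihood follow directly from (2).

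(b) Since $\rho$ is not linear, Proposition 3.5(ii) applies. By (3), $\nu$ is finite on bounded sets. By shift equivariance it is invariant under horizontal translations. Hence $\nu=dm\,V(ds)$ for a locally finite measure $V$ on $[0,\infty)$, and
$$\int2\kappa(t-s)\,V(ds)=1\qquad(t>0).$$
In particular $\kappa$ is finite, so $\rho$ is unbounded.

The function $g(y)=\int\bar F(y-s)V(ds)$ is locally bounded, and (5) gives
$$4\int_0^\infty\bar F(a)\,g(t+a)\,da=1\qquad(t>0).\tag{7}$$
Multiply (7) by $\psi'(t)$, where $\psi\in C_c^\infty(0,\infty)$, and integrate. The double integral converges absolutely by (7), and $\psi'*\bar F=\psi-\psi*F$. Thus $\int g\psi=\int g\,(\psi*F)$ for all $\psi\ge0$, that is, $g(t)=\int g(t+a)F(da)$ almost everywhere.

By the Lau–Rao theorem, $g$ equals a constant $c$ almost everywhere on $[0,\infty)$. Now (6) and (7) give $\sigma<\infty$ and $c=1/(2\sqrt2\sigma)$. Finally, (1) gives $V([0,y])=(g*U)(y)=c\,U([0,y])$ for almost every $y\ge0$, so $V=cU$. ∎

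### Proof of Theorem 3.4

By Remark 2.2 and Theorem 3.1(c), (ii) implies (i). Suppose that (ii) fails, so that $w$ is not the function $(1-s)_+$. We construct a loss with $\ell(\rho)=\infty$ that has no model.

*The loss.* There are $0<h<a$ with $1\notin\{a-h,a,a+h\}$ and
$$w(a-h)-2w(a)+w(a+h)<0.$$
If $w$ is not affine on $(0,1)$, this follows from concavity. Otherwise $w(1-)>0$, and one takes $a<1<a+h$ with $h$ small.

Let $H$ be a smooth distribution function with $H(1)=0$ and $H(2)=1$. For $\tau>0$, put
$$\omega(\tau)=\int_{\mathbb R}[1-H(\|(u,\tau)\|)]\,du=2\int r\,w(\tau/r)\,dH(r).$$
Choosing $H$ concentrated close enough to $1$, we obtain
$$\omega(a-h)-2\omega(a)+\omega(a+h)<0.\tag{8}$$
With $\epsilon_j=2^{-3^j}$, define
$$\rho(r)=r+\sum_{j\ge1}2^{-j}H(r/\epsilon_j).$$
This function is continuous at $0$, smooth on $(0,\infty)$, and equal to $r+1$ for $r\ge1$. So it is a loss with $\ell(\rho)=\infty$, and it is not a power.

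If its M-estimator were ML, Proposition 3.5 would give $\lambda$ and $\nu$ satisfying (3). We show that then $\nu(\mathcal K^0)=0$, contradicting Proposition 3.6. Below, $C$ denotes constants that do not depend on $j$.

*Separating the scales.* Write $E=E_j+D_j$, where
$$E_j(r)=\exp\Big\{-\lambda\Big(r+\sum_{i<j}2^{-i}H(r/\epsilon_i)+2^{1-j}\Big)\Big\}.$$
Then $E_j'\le0$ and $|E_j''(r)|\le C\epsilon_{j-1}^{-2}e^{-\lambda r}$. The function $D_j$ vanishes on $[2\epsilon_j,\infty)$, and
$$0\le 2^jD_j\le2\lambda,\qquad 2^jD_j(\epsilon_jr)\to\lambda[1-H(r)]\quad\text{for each }r>0.$$

Fix a continuous $\varphi\ge0$ with compact support, and set
$$I[g](t)=\iint\varphi(k)\,g(\|x-(k,t)\|)\,dk\,\nu(dx).$$
For a function $N$ of $t$, let
$$\Delta_jN=N(\epsilon_j(a-h))-2N(\epsilon_ja)+N(\epsilon_j(a+h)).$$
By (3), $I[E]$ is constant on $(0,\infty)$, so
$$\Delta_jI[E_j]+\Delta_jI[D_j]=0.\tag{9}$$

*The first term.* For fixed $x$ and $k$, the function $N(t)=\|x-(k,t)\|$ is convex and 1-Lipschitz. Taylor's formula and the bound $e^{-\lambda r}\le e^\lambda E(r)$ give
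$$\Delta_j(E_j\circ N)\le E_j'(N(\epsilon_ja))\,\Delta_jN+C\epsilon_j^2\epsilon_{j-1}^{-2}E(N(\epsilon_ja)).$$
The first summand is non-positive. Integrating, and using $\epsilon_j=\epsilon_{j-1}^3$, we get
$$\Delta_jI[E_j]\le C\epsilon_j\epsilon_{j-1}=o(2^{-j}\epsilon_j).$$

*The second term.* For $\tau>0$, the substitution $k=m-\epsilon_ju$ gives
$$\frac{2^j}{\epsilon_j}I[D_j](\epsilon_j\tau)=\iint\varphi(m-\epsilon_ju)\,2^jD_j\big(\epsilon_j\|(u,s/\epsilon_j-\tau)\|\big)\,du\,\nu(dm,ds).$$
The integrands are uniformly bounded and supported in a fixed bounded set, and they vanish eventually when $s>0$. Since $\nu$ is finite on bounded sets, the integral tends to $\lambda\,\omega(\tau)\int_{\mathcal K^0}\varphi(m)\,d\nu$.

Multiplying (9) by $2^j/\epsilon_j$ and letting $j\to\infty$, we find
$$[\omega(a-h)-2\omega(a)+\omega(a+h)]\int_{\mathcal K^0}\varphi(m)\,d\nu\ge0.$$
By (8), the integral vanishes for every $\varphi$. Hence $\nu(\mathcal K^0)=0$. ∎

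### Proof of Proposition 3.5

Let $L=-\log f$ and $\mathcal D=C_c^\infty(\mathcal K^+)$. For $q\in\mathcal D$, put
$$J_q(K)=\int\Phi(K-x)q(x)\,dx,\qquad G_q(K)=\int L(x,K)q(x)\,dx.$$
The function $J_q$ is smooth and $G_q$ is continuous. Derivatives of $G_q$ and $\Phi$ are taken in the sense of distributions. Steps 1–4 hold for any model for which the M-estimator is ML.

*Step 1. A test function with a nondegenerate minimum.* Let $\beta$ be a smooth even probability density on $\mathbb R$ with $\beta'<0$ on $(0,\eta)$ and $\beta=0$ on $[\eta,\infty)$. Here $\eta>0$ can be arbitrarily small. Put $\chi(m,s)=\beta(m)\beta(s)$ and $\Psi=\Phi*\chi$.

If $g$ is continuous, even, and non-decreasing on $[0,\infty)$, then
$$(g*\beta)'(a)=\int_0^\infty[\beta(a-y)-\beta(a+y)]\,dg(y)\ge0\qquad(a\ge0).$$
Moreover, $(g*\beta)''(0)=-2\int_0^\infty\beta'\,dg$, which is positive when $g(\eta)>g(0)$.

Apply this to the horizontal and vertical sections of $\Phi$. It shows that $\Psi$ is even in each coordinate, non-decreasing in $|m|$ and in $|s|$, and has a positive definite diagonal Hessian at $0$. Thus $0$ is its unique minimizer.

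*Step 2. From samples to densities.* Let $0\le p\in\mathcal D$, and let $Q\subset\mathcal K^+$ be a rectangle whose interior contains $K$ and the support of $p$. We claim that if $K$ is the unique minimizer of $J_p$ on $Q$, then $K$ minimizes $G_p$ on $\mathcal K^+$.

Since $\mu$ has full support, the samples for which the condition in Definition 2.4 holds are dense. Choose such samples in $Q$ with empirical measures converging weakly to $p(x)\,dx/\int p$. Let $K_n$ be M-estimates that maximize their likelihoods.

By Remark 2.1, the projections $K_n'$ of $K_n$ onto $Q$ are also M-estimates. The averaged objective functions converge uniformly on $Q$ to $J_p/\int p$, so $K_n'\to K$. Eventually $K_n'$ is interior to $Q$, and then $K_n=K_n'$. Passing to the limit in
$$\frac1n\sum_iL(x_i,K_n)\le\frac1n\sum_iL(x_i,K'),\qquad K'\in\mathcal K^+,$$
proves the claim.

Taking $p=\chi(\cdot-x)$ and letting $\eta\to0$, we obtain in particular
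$$L(x,x)\le L(x,K)\qquad(x,K\in\mathcal K^+).\tag{10}$$

*Step 3. A first-order condition.* For finitely many $q_j\in\mathcal D$ and smooth functions $c_j$ on an open subset of $\mathcal K^+$, we claim that
$$\sum_jc_j\nabla J_{q_j}=0\quad\Longrightarrow\quad\sum_jc_j\nabla G_{q_j}=0.\tag{11}$$

It suffices to work near a point $K_0$. Choose $q\in\mathcal D$ with $q\ge\sum_j|q_j|$. Take $\eta$ small, and a rectangle $Q\subset\mathcal K^+$ whose interior contains the supports of $q$ and $\chi(\cdot-K_0)$. The map $\nabla\Psi$ is a diffeomorphism near $0$. For small $\gamma>0$ and $K$ near $K_0$, we can therefore define
$$\zeta(K)=K-(\nabla\Psi)^{-1}(-\gamma\nabla J_q(K)),\qquad p_K=\chi(\cdot-\zeta(K))+\gamma q+\epsilon\sum_jc_j(K)q_j.$$
By construction, $K$ is a critical point of $J_{p_K}$. Also, $p_K\ge0$ when $\epsilon\ge0$ is small compared with $\gamma$.

When $\gamma$, $\epsilon$ and $\|K-K_0\|$ are small, $J_{p_K}$ is close to $\Psi(\cdot-K_0)$ in $C^2(Q)$. By Step 1, it is then strictly convex on a fixed ball around $K_0$ that contains $K$ and all its minimizers on $Q$. So $K$ is its unique minimizer on $Q$, and by Step 2 it minimizes $G_{p_K}$.

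Consequently, $v_\epsilon(K)=G_{p_K}(K)$ satisfies
$$G_{p_{K'}-p_K}(K')\le v_\epsilon(K')-v_\epsilon(K)\le G_{p_{K'}-p_K}(K)$$
for $K,K'$ near $K_0$. Since $L$ is continuous and $p_K$ depends smoothly on $K$, the function $v_\epsilon$ is $C^1$, with
$$\nabla v_\epsilon(K)=\int L(x,K)\,\nabla_Kp_K(x)\,dx.$$
Subtract the same identity for $\epsilon=0$. It follows that $\sum_jc_jG_{q_j}$ has gradient $\sum_jG_{q_j}\nabla c_j$, and the product rule gives (11).

*Step 4. A second-order condition.* This step is valid in any linear coordinates on the plane.

Take $q_i=\partial_i\chi(\cdot-K_0)$ for $i=1,2$. By Step 1, the vectors $\nabla J_{q_1}$ and $\nabla J_{q_2}$ are independent near $K_0$. Expressing any $\nabla J_q$ in this basis and applying (11), we obtain a matrix $A$ of distributions near $K_0$ such that
$$\nabla G_q=A\nabla J_q\qquad\text{for all }q\in\mathcal D.\tag{12}$$
These local matrices are unique, so they define $A$ on all of $\mathcal K^+$.

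Let $\mathcal B$ be the space of constant symmetric matrices $B$ with $\operatorname{tr}(B\nabla^2\Phi)=0$ on $\mathbb R^2$. Let $\mathcal B^\perp$ be its orthogonal complement among symmetric matrices. We claim that
$$AS\text{ is symmetric for every }S\in\mathcal B^\perp.\tag{13}$$

All Hessians $\nabla^2J_q(K)$ lie in $\mathcal B^\perp$. Conversely, suppose that $\operatorname{tr}(B\nabla^2J_q(K_0))=0$ for all $q$. Then $\operatorname{tr}(B\nabla^2\Phi)$ vanishes on $K_0-\mathcal K^+$, an open half-plane containing the origin. Since $\Phi$ is even, $B\in\mathcal B$. Hence the Hessians at $K_0$ fill $\mathcal B^\perp$.

For the two functions $q_1,q_2$ above, the Hessians of $J_{q_i}$ vanish at $K_0$, because $\Psi$ is even. So the pairs $(\nabla J_q(K_0),\nabla^2J_q(K_0))$ fill $\mathbb R^2\times\mathcal B^\perp$. Choose finitely many $q_j$ whose pairs form a basis at $K_0$, and hence nearby. Given $S\in\mathcal B^\perp$, there are smooth functions $c_j$ near $K_0$ with
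$$\sum_jc_j\nabla J_{q_j}=0,\qquad\sum_jc_j\nabla^2J_{q_j}=S.$$
Differentiating the two identities in (11) and using (12), we get
$$\sum_jc_j\nabla^2G_{q_j}=-\sum_j\nabla G_{q_j}(\nabla c_j)^{\mathsf T}=-A\sum_j\nabla J_{q_j}(\nabla c_j)^{\mathsf T}=AS.$$
The left side is symmetric, which proves (13).

*Step 5. The case $\mathcal B=\{0\}$.* By (13), $A$ is a scalar distribution $\lambda$ times the identity. Taking the curl in (12) gives
$$\partial_2\lambda\,\partial_1J_q=\partial_1\lambda\,\partial_2J_q\qquad\text{for all }q,$$
so $\lambda$ is constant. Thus $G_q-\lambda J_q$ is constant for every $q$.

It follows that $L(x,K)-\lambda\Phi(K-x)$ is a function $g(x)$ of $x$ alone, first for $x\in\mathcal K^+$ and then, by continuity, for $x\in\mathcal X$. By (10), $\lambda\ge0$, and $\lambda\neq0$ because the $P_K$ are distinct. So (ii) holds with $\nu=e^{-g}\mu$, extended by zero to $\mathcal K^0$ if necessary.

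*Step 6. The case $\mathcal B\ne\{0\}$.* A nonzero $B\in\mathcal B$ is orthogonal to the positive definite matrix $\nabla^2\Psi(0)$, so it is indefinite. It is therefore proportional to $uv^{\mathsf T}+vu^{\mathsf T}$ for independent vectors $u,v$ of norm one. Then $\partial_u\partial_v\Phi=0$, and since $\Phi(0)=0$,
$$\rho(\|au+bv\|)=\rho(|a|)+\rho(|b|).\tag{14}$$

We finish with a classical argument (cf. Bohnenblust [18]). Put $\gamma_1=1$ and $\gamma_{n+1}=\|\gamma_nu+v\|$. By (14) and induction, $\rho(\gamma_nr)=n\rho(r)$, so $\rho(\gamma_n^i)=n^i\rho(1)$.

By monotonicity, any strict inequality between $n^i$ and $2^j$ implies the same inequality between $\gamma_n^i$ and $\gamma_2^j$. Hence $\gamma_n=n^{1/p}$ for some $p>0$. Thus $\rho(r)=\rho(1)r^p$ whenever $r^p$ is rational, and for all $r$ by continuity. Together with (14), this gives (i). ∎

### Proof of Proposition 3.6

By (3), a ball of radius $R$ centered in $\mathcal K^+$ has $\nu$-mass at most $1/E(R)$.

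*The first two conclusions.* For small $t>0$, subtract (3) at $(k,t)$ from (3) at $(k,3t)$ and integrate over $k$:
$$\int\!\!\int_{-1}^1\big[E(\|(m-k,s-3t)\|)-E(\|(m-k,s-t)\|)\big]\,dk\,\nu(dm,ds)=0.\tag{15}$$

On $\{s\ge2t\}$ the integrand is non-negative. Choose $r_0>0$ near which $E'$ is continuous and negative. For $0<s_1<s_2$, convexity gives
$$\frac{\|(u,s_2)\|-\|(u,s_1)\|}{s_2-s_1}\ge\frac{\|(u,s_1)\|-|u|}{s_1}\ge1-\frac{|u|}{s_1}.$$
So the integrand is at least a positive multiple of $t$ for $(m,s)$ near $(0,r_0)$ and $k$ near $0$. Since $\nu$ has full support, the region $\{s\ge2t\}$ contributes at least $ct$ to (15), for some $c>0$ and all small $t$.

On $\{s<2t\}$ the integrand is at least $-[E(|u|)-E(\|(u,3t)\|)]$, where $u=m-k$. Put
$$N_t(u)=\nu([u-1,u+1]\times[0,2t)),$$
which is bounded uniformly in $u\in\mathbb R$ and $t\le1$. The set of $u$ with $|u|\le r<\|(u,3t)\|$ has length $2r[1-w(3t/r)]$. Thus (15) implies
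$$\begin{aligned}c&\le\frac1t\int_{\mathbb R}[E(|u|)-E(\|(u,3t)\|)]\,N_t(u)\,du\\&\le\int_0^\infty\frac{2r[1-w(3t/r)]}{t}\,\sup_{|u|\le r}N_t(u)\,|E'(r)|\,dr.\end{aligned}$$

The fraction is at most $6$, and $\int|E'|\le1$. As $t\to0$, the fraction tends to $0$ if $w'(0+)=0$, and the supremum tends to $0$ if $\nu(\mathcal K^0)=0$. In either case, dominated convergence contradicts $c>0$.

*The last conclusion.* Suppose that $\ell(\rho)=0$. Then $rE(r)$ is eventually increasing, so there is a constant $C$ with
$$rE(r)\le C\,R\,E(R)\qquad(0\le r\le R,\ R\ge1).$$
Fix $K_0\in\mathcal K^+$. For $R\ge1$, let $M_R(x)$ be the average of $E(\|x-K\|)$ as $K$ ranges over the upper half of the ball of radius $R$ around $K_0$. By (3), $\int M_R\,d\nu=1$.

Write $a=\|x-K_0\|$. If $a\ge2R$, then $M_R(x)\le E(a/2)\le2CE(a)$. If $a<2R$, then
$$M_R(x)\le\frac4{R^2}\int_0^{3R}rE(r)\,dr\le36\,C\,E(3R)\le36\,C\,E(a).$$
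For each $x$, $M_R(x)$ tends to $E(\infty)=\inf E$ as $R\to\infty$. Dominated convergence gives
$$\int E(\infty)\,d\nu=1=\int E(\|x-K_0\|)\,\nu(dx).$$
This is impossible, because $E\ge E(\infty)$, with strict inequality near $0$, and $\nu$ has full support. ∎

### Proof of Proposition 3.7

Suppose that there is a model. Use the endpoints as coordinates, writing $x=(y_1,y_2)$ and $K=(k_1,k_2)$ with $y_1\le y_2$ and $k_1<k_2$. After multiplying the loss by a constant, $\Phi(z)=|z_1|+|z_2|$. We use Steps 1–4 of the proof of Proposition 3.5.

*The form of the model.* Here $\mathcal B^\perp$ consists of the diagonal matrices, so (13) gives $A=\operatorname{diag}(a_1,a_2)$. Since $\partial_1\partial_2J_q=0$, the curl of (12) reads
$$\partial_2a_1\,\partial_1J_q=\partial_1a_2\,\partial_2J_q\qquad\text{for all }q.$$
Hence $\partial_2a_1=\partial_1a_2=0$. The horizontal and vertical sections of $\{k_1<k_2\}$ are intervals, so $a_i=\Gamma_i'(k_i)$ for distributions $\Gamma_1,\Gamma_2$ on $\mathbb R$.

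Let $q$ in (12) tend to the point mass at $x\in\mathcal K^+$. Away from the lines $k_1=y_1$ and $k_2=y_2$, we find that
$$L(x,K)-\sum_{i=1}^2\operatorname{sign}(k_i-y_i)\,\Gamma_i(k_i)$$
is locally constant in $K$. Since $L$ is continuous and $x$ is arbitrary, integrating against a test function of one coordinate shows that each $\Gamma_i$ is a continuous function. Continuity across the two lines then gives
$$L(x,K)=L(x,x)+\sum_{i=1}^2\operatorname{sign}(k_i-y_i)\,[\Gamma_i(k_i)-\Gamma_i(y_i)].$$
By (10), each $\Gamma_i$ is non-decreasing. Using continuity in $x$ to include degenerate observations, we obtain
$$P_K(dx)=\exp\Big\{-\sum_{i=1}^2|\Gamma_i(k_i)-\Gamma_i(y_i)|\Big\}\,\nu(dx)\tag{16}$$
for a measure $\nu$ equivalent to $\mu$. Each $\Gamma_i$ is strictly increasing, because the $P_K$ are distinct.

*The contradiction.* The ratio of the densities (16) at $K$ and $K'$ is at most $\exp\sum_i|\Gamma_i(k_i)-\Gamma_i(k_i')|$. So (16) defines mutually equivalent finite measures for all $K\in\mathbb R^2$, and they depend continuously on $K$ in total variation. Let $D$ be the countable set of atoms of $y_1$ or $y_2$ under these measures.

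For $k_1<k_2$ outside $D$, differentiate the identity $P_K(\mathcal X)=1$ with respect to $\Gamma_i(k_i)$. The ratio bound justifies differentiation under the integral, and the result is
$$P_K(y_1\le k_1)=\tfrac12=P_K(y_2\le k_2).$$
Now let $k_2$ decrease to $k_1=k$ outside $D$. Since $\{y_2\le k\}\subset\{y_1\le k\}$, we get $P_{(k,k)}(y_1\le k<y_2)=0$.

Therefore $\mu(y_1\le k<y_2)=0$ for every $k\notin D$. Taking $k$ in a countable dense set gives $\mu(\mathcal K^+)=0$, which contradicts the full support of $\mu$. ∎

## References

[1] B. Sinova, M-estimators of location for interval-valued random elements, Chemometr. Intell. Lab. Syst. (2016), doi:10.1016/j.chemolab.2016.05.003.

[2] P. J. Huber, Robust estimation of a location parameter, Ann. Math. Stat. 35 (1964) 73–101.

[3] P. T. Fletcher, Geodesic regression and the theory of least squares on Riemannian manifolds, Int. J. Comput. Vis. 105 (2013) 171–185.

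[4] A. Azzalini, M. G. Genton, On Gauss's characterization of the normal distribution, Bernoulli 13 (2007) 169–174.

[5] M. Duerinckx, C. Ley, Y. Swan, Maximum likelihood characterization of distributions, Bernoulli 20 (2014) 775–802.

[6] J. M. Keynes, The principal averages and the laws of error which lead to them, J. R. Stat. Soc. 74 (1911) 322–331.

[7] J. Le-Rademacher, L. Billard, Likelihood functions and some maximum likelihood estimators for symbolic data, J. Stat. Plan. Inference 141 (2011) 1593–1602.

[8] Y. Sun, D. Ralescu, A normal hierarchical model and minimum contrast estimation for random intervals, Ann. Inst. Stat. Math. 67 (2015) 313–333.

[9] X. Zhang, B. Beranger, S. A. Sisson, Constructing likelihood functions for interval-valued random variables, Scand. J. Stat. 47 (2020) 1–35.

[10] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, New York, 1971.

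[11] K.-S. Lau, C. R. Rao, Integrated Cauchy functional equation and characterizations of the exponential law, Sankhyā A 44 (1982) 72–90.

[12] S. Willerton, On the magnitude of spheres, surfaces and other homogeneous spaces, Geom. Dedicata 168 (2014) 291–310.

[13] J. Gatheral, A. Schied, A. Slynko, Transient linear price impact and Fredholm integral equations, Math. Finance 22 (2012) 445–474.

[14] F. Spitzer, The Wiener–Hopf equation whose kernel is a probability density, Duke Math. J. 24 (1957) 327–343.

[15] T. Gneiting, Making and evaluating point forecasts, J. Amer. Stat. Assoc. 106 (2011) 746–762.

[16] T. Fissler, J. F. Ziegel, Higher order elicitability and Osband's principle, Ann. Stat. 44 (2016) 1680–1707.

[17] R. J. Taggart, Point forecasting and forecast evaluation with generalized Huber loss, Electron. J. Stat. 16 (2022) 201–231.

[18] F. Bohnenblust, An axiomatic characterization of $L_p$-spaces, Duke Math. J. 6 (1940) 627–640.
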